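# A Sharp Scalability Threshold for Massively Parallel Asynchronous Advection Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous solvers for partial differential equations avoid idle time by letting each processing element (PE) replace late boundary data with an extrapolation from $p$ stored time levels. The number $p$ is normally chosen for accuracy. This leaves open whether the solver remains stable when the delays vary and the number of PEs grows.

We show that the answer depends on how $p$ compares with the order of dissipation $\kappa$ of the synchronous scheme. The schemes considered are linear, with explicit two-level or Adams–Bashforth time stepping. For $p\ge\kappa$, they are stable under all bounded delays, with at most square-root growth when $p=\kappa$, under a time-step restriction independent of the number of PEs. For $p<\kappa$, consider any dissipative scheme of order at least two for periodic one-dimensional advection, at any Courant number below one. Once the number of PEs exceeds a constant, one-step delays chosen link by link make it exponentially unstable. With $n$ points per PE, the worst growth rate has exact order $n^{-\kappa/(\kappa-p)}$. The upper bound needs a small-gain condition, which we verify for Lax–Wendroff and upwind-biased schemes at small Courant numbers. On $M$ grid points, the amplification over a fixed time is then polynomially bounded in $M$ if and only if the number of PEs is $O(M^{p/\kappa}(\log M)^{1-p/\kappa})$.

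## I. Introduction

In a large parallel simulation, much of the running time can be spent waiting for boundary data. Donzis and Aditya [1] proposed that each PE should proceed with the latest data it has. Lee, Bhattacharya and Gupta [2] modeled the resulting heat scheme as a switched system. Since the number of modes is exponential in the number of PEs, they based their estimates on the most delayed mode, and they suggested that the approach extends to other equations. Their scheme has nonnegative coefficients, so it obeys a maximum principle. High-order schemes do not have this protection.

Later work restored high-order accuracy. The asynchrony-tolerant schemes of Aditya and Donzis [3] use several stored time levels, as many as a Taylor expansion requires. Kumari and Donzis [4] combined them with Adams–Bashforth stepping in turbulence simulations, and obtained time-step limits from a von Neumann analysis. Discontinuous Galerkin versions are developed in [5], [6]. The classical theory of asynchronous iterations [7], [8] allows varying delays, but it concerns convergence to a fixed point. We know of no earlier result that decides the stability of high-order hyperbolic schemes under varying delays, uniformly in the mesh and the number of PEs.

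This paper gives such a result for schemes that extrapolate late values in time. The main contributions are:

a) *stability* under all bounded delays when the extrapolation order reaches the order of dissipation and the time step is small enough, for general matrices and partitions;

b) the *order of the worst growth rate* below this threshold, for one-dimensional advection; and

c) *error bounds*, together with the critical number of PEs that follows from b).

For example, the Lax–Wendroff scheme needs three stored levels for accuracy but four for stability. With one, two or three levels and a small Courant number, it tolerates $M^{1/4}$, $M^{1/2}$ or $M^{3/4}$ PEs, up to a logarithmic factor. The most delayed mode need not reveal the instability.

Several ideas are borrowed. Matching dissipation against the order of a perturbation goes back to Kreiss [9]. Treating a varying delay as a bounded operator on increments is standard in robust control [10]. The decay of differences of powers is related to the contact of the spectrum with the unit circle in [11], and numerical ranges are applied to explicit time stepping in [12]. The main new tool is an exact growing solution made of two harmonics, from which the delay pattern is recovered by division.

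Section II describes the schemes, and Section III writes them as switched systems. Section IV proves stability. Section V treats convergence and growth rates, and Section VI treats the error and the critical number of PEs. Section VII works out examples, and Section VIII concludes.

## II. Problem Formulation

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced norm, and $|B|$ is the entrywise absolute value of $B$. We write $(Su)(k)=u(k-1)$ and $\delta=1-S$. The set $\Sigma(B)$ is the spectrum of $B$ if $B$ is normal, and its numerical range otherwise. By the Crouzeix–Palencia theorem [13], every polynomial $P$ satisfies
$$\|P(B)\|\le(1+\sqrt2)\max_{w\in\Sigma(B)}|P(w)|.\tag{1}$$
Positive constants $C,c$ may change from line to line. They never depend on the grid size, the partition, the time index or the delays.

Consider a semi-discrete equation $\dot u=Au$ in $\mathbb R^M$, and let $B=\Delta t\,A$ and $r=\|\,|B|\,\|$. The $s$-step Adams–Bashforth method is
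$$u(k+1)=u(k)+\sum_{l=0}^{s-1}\beta_lF(k-l),\tag{2}$$
where $F=Bu$ in the synchronous case. With $s=1$ and a general $B$, this includes all linear explicit two-level schemes.

Put $\beta(z)=\sum_l\beta_lz^{-l}$. The characteristic equation is
$$z^{s-1}\big(z-1-w\beta(z)\big)=0.\tag{3}$$
There is a small $r_0>0$ such that, for $|w|\le r_0$, one root $g(w)$ satisfies $|g(w)-1|\le2|w|$ and the others lie in $|z|\le1/4$. The error constant $c_s$ of the method is positive [14], and
$$\log g(w)=w-c_sw^{s+1}+O(w^{s+2}).\tag{4}$$

The unknowns are distributed over $N$ PEs. A *link* is a pair $(x,x')$ of indices in different PEs with $B_{xx'}\ne0$. As in the mode count of [2], each link has its own delay $d_{xx'}(k)\in\{0,\dots,q-1\}$, where $q\ge2$. All other pairs have delay zero.

A value delayed by $d$ steps is replaced by its polynomial extrapolation from $p$ earlier levels. Writing $E_d$ for the extrapolation error, the asynchronous scheme is (2) with
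$$F=Bu+f,\qquad f_x(k)=-\sum_{x'}B_{xx'}\big(E_{d_{xx'}(k)}u_{x'}\big)(k).\tag{5}$$
We allow the *consecutive* levels $k-d,\dots,k-d-p+1$, as in [3], [4], or the *strided* levels $k-d,k-2d,\dots,k-pd$. Then $E_d=e_d(S)\delta^p$, where, respectively,
$$e_d(S)=\sum_{l=0}^{d-1}\binom{l+p-1}{p-1}S^l\qquad\text{or}\qquad e_d(S)=\Big(\sum_{l=0}^{d-1}S^l\Big)^p.\tag{6}$$
In both cases $E_0=0$ and $E_1=\delta^p$. The case $p=1$ uses the late value unchanged, as in [1], [2].

The coefficients of $e_d$ lie between zero and the coefficients $\bar e_j$ of $(1+S+\dots+S^{q-2})^p$, and $\sum_j\bar e_j\le q^p$. Let $\Lambda$ be the largest sum of the absolute coefficients of any $E_d$. Then $\Lambda=2^p$ for strided levels, and $2\le\Lambda\le Cq^{p-1}$ for consecutive levels.

Our sharpness results concern advection with unit speed on the unit circle. Each PE then holds $n$ adjacent points, $M=nN>2R$, and
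$$(Bu)_x=\sum_{|j|\le R}b_ju_{x+j},\qquad b(\xi)=\sum_{|j|\le R}b_je^{ij\xi},$$
with fixed real $b_j$. We call this an *advection scheme, dissipative of order $\kappa$*, if:

- **(A1)** $b(0)=0$ and $b'(0)=iv$, where $0<v<1$ is the Courant number.
- **(A2)** For real $\xi\notin2\pi\mathbb Z$, all roots of (3) with $w=b(\xi)$ lie in $|z|<1$.
- **(A3)** $\log|g(b(\xi))|=-c_*\xi^\kappa+O(\xi^{\kappa+1})$ as $\xi\to0$, with $c_*>0$.

These are the usual consistency and dissipativity conditions [9]. The integer $\kappa$ is even. A scheme of order $m$ has $g(b(\xi))=e^{iv\xi}+O(\xi^{m+1})$, so $\kappa\ge m+1$. In particular, $\kappa\ge4$ whenever $m\ge2$.

## III. A Switched System Approach

Let $L=p(q-1)$ and define the augmented state
$$X(k)=\big(u(k),\dots,u(k-L),F(k-1),\dots,F(k-s+1)\big).$$
To define $\|X\|$, take the largest modulus over all blocks at each grid index, and then take the Euclidean norm. The scheme becomes
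$$X(k+1)=W_{\sigma_k}X(k),\tag{7}$$
with one mode for each assignment of delays to the links. Let $W_0$ be the synchronous mode. The nonzero blocks of $(W_\sigma-W_0)X$ are fixed multiples of $f$. Hence
$$\|(W_\sigma-W_0)X\|\le C[X],\qquad [X]\triangleq r\,\big\|\max_d|E_du|\big\|\le r\Lambda\|X\|,\tag{8}$$
where the maximum is entrywise. The expression $[X]$ is a seminorm of the state.

The quantity to be estimated is the worst amplification
$$\mathcal A(k)=\max_{\sigma_0,\dots,\sigma_{k-1}}\|W_{\sigma_{k-1}}\cdots W_{\sigma_0}\|.$$
For lower bounds we use a standard property of switched systems [15].

**Lemma 3.1.** *Suppose that $X(k+1)=W(k)X(k)$, with each $W(k)$ in the convex hull of the modes. If $e^{-\gamma k}X(k)$ does not tend to zero, then $\mathcal A(k)\ge e^{\gamma k}$ for all $k$.*

*Proof.* A product of convex combinations is a convex combination of products, so $\|X(k)\|\le\mathcal A(k)\|X(0)\|$. The function $\mathcal A$ is submultiplicative. If $\mathcal A(k_0)<e^{\gamma k_0}$ for one $k_0$, then $e^{-\gamma k}\mathcal A(k)\to0$, a contradiction. ∎

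## IV. Stability

In this section $B$ is any real matrix with $r\le r_0$, and the partition is arbitrary. Thus systems, variable coefficients, boundaries and unstructured meshes are allowed. Dissipation of order $\kappa$ is expressed by
$$|w|^\kappa\le K\big(1-|g(w)|\big)\qquad\text{for all }w\in\Sigma(B).\tag{9}$$
We assume $p\ge\kappa$, and measure the size of the time step by
$$\eta\triangleq rq\Lambda+Kq^pr^{p+1-\kappa}.\tag{10}$$
Put $a=1$ if $p>\kappa$, and $a=2$ if $p=\kappa$. The constants in Lemma 4.1 and Theorem 4.1 depend only on $s$, $p$ and $\kappa$.

The first step is an estimate for the synchronous mode alone.

**Lemma 4.1.** *Assume (9), $p\ge\kappa$ and $rq\le1$. Then $\|W_0^k\|\le C$. Moreover, if $X(k)=\sum_{t=0}^kW_0^tZ(k-t)$, then on every time interval starting at zero,*
$$\big\|[X(\cdot)]\big\|_{\ell^a}\le C\eta\,\|Z\|_{\ell^a}.$$

*Proof.* The synchronous solution starting from a state $Z$ has the form $u(t)=P_t(B)Z$ for $t\ge0$. Here $P_t$ is a row of $s$ polynomials, acting on the blocks $u(0),F(-1),\dots,F(1-s)$. Each entry solves the scalar recurrence with characteristic equation (3). It therefore equals a bounded multiple of $g(w)^t$ plus $O(3^{-t})$, uniformly for $|w|\le r_0$. Hence
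$$|\delta^jP_t(w)|\le C\big(|w|^j|g(w)|^t+3^{-t}\big),\qquad 0\le j\le p,\quad t\ge j.\tag{11}$$

By (1), $\|u(t)\|\le C\|Z\|$, and $\|\delta u(t)\|\le C(r+3^{-t})\|Z\|$ for $t\ge1$. The entrywise maximum over a time window is at most one value plus the sum of the absolute increments. Since $rL\le p$, this proves $\|W_0^k\|\le C$.

Next, split the sum defining $X(k)$ at $t=2L$. By (8), the terms with $t\le2L$ contribute at most $Crq\Lambda\|Z\|_{\ell^a}$. By (6), the seminorm of the remaining part is at most
$$r\sum_{j=0}^{L-p}\bar e_j\,\Big\|\sum_{2L<t\le k}\delta^pP_{t-j}(B)\,Z(k-t)\Big\|.$$
Each inner sum is a convolution with a tail of the kernel $\delta^pP_t(B)$ that starts after time $L$. We claim that its norm on $\ell^a$ is at most $C(Kr^{p-\kappa}+3^{-L})$.

If $p>\kappa$, use $|g(w)|^t\le\exp(-t|w|^\kappa/K)$ to obtain
$$\sum_{t\ge1}\max_{\Sigma(B)}|w|^p|g(w)|^t\le C\int_0^\infty\min\{r^p,(K/t)^{p/\kappa}\}\,dt\le CKr^{p-\kappa}.$$
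The claim follows from (1), (11) and Young's inequality.

If $p=\kappa$, then $\sum_t|w|^p|g(w)|^t\le K$ at each point of $\Sigma(B)$. Apply (1) to the finite sums $\sum_te^{-it\theta}\delta^pP_t(w)$, and then use Parseval's identity in time. This gives the claim again.

Multiplying by $r\sum_j\bar e_j\le rq^p$ completes the proof, because $q^p3^{-L}\le C$. ∎

**Theorem 4.1.** *There is $\eta_0>0$ such that, if (9) holds and $\eta\le\eta_0$, then*
$$\mathcal A(k)\le C\quad\text{for }p>\kappa,\qquad\qquad \mathcal A(k)\le C\sqrt{1+k}\quad\text{for }p=\kappa.$$
*More generally, every solution of $X(k+1)=W_{\sigma_k}X(k)+Y(k+1)$ with $X(0)=Y(0)$ satisfies*
$$\|X(k)\|\le C(1+k)^{1-1/a}\,\|Y\|_{\ell^a[0,k]}.\tag{12}$$

*Proof.* Set $Z(0)=Y(0)$ and $Z(k+1)=Y(k+1)+(W_{\sigma_k}-W_0)X(k)$. Then $X$ has the form in Lemma 4.1. By that lemma and (8),
$$\|Z\|_{\ell^a[0,k]}\le\|Y\|_{\ell^a[0,k]}+C\eta\|Z\|_{\ell^a[0,k]}.$$
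For small $\eta_0$, the last term is absorbed by the left side. Finally, $\|X(k)\|\le C\sum_{l\le k}\|Z(l)\|$, and Hölder's inequality gives (12). ∎

The dissipation can be supplied entirely by the time integrator. The relevant behavior of Adams methods near the imaginary axis is known [16].

**Corollary 4.1.** *Let $A+A^\top\le0$, $s\equiv3\pmod4$ and $p\ge s+1$. Then Theorem 4.1 applies with $\kappa=s+1$ whenever $\Delta t\,\|\,|A|\,\|\le c(s,p,q)$. For strided levels, one may take $c(s,p,q)=c(s,p)\,q^{-p/(p-s)}$.*

*Proof.* We have $\operatorname{Re}w\le0$ on $\Sigma(B)$. Since $4$ divides $s+1$,
$$\operatorname{Re}w^{s+1}\ge|w|^{s+1}-C|\operatorname{Re}w|\,|w|^s.$$
For small $r$, (4) then gives $-\log|g(w)|\ge\frac12c_s|w|^{s+1}$. Thus (9) holds with $K$ depending only on $s$, and the step restrictions follow from (10). ∎

**Remark 4.1.** Every semibounded discretization therefore has stable asynchronous versions of arbitrarily high order in time. None of the delayed modes has to be examined.

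## V. Convergence and Growth Rates

We first consider the approach to a steady state. Since $E_d$ annihilates constants, a steady state of the synchronous scheme with a constant source is a fixed point of every mode. Above the threshold, delays also have little effect on the guaranteed rate of convergence.

**Proposition 5.1.** *Assume (9), $p>\kappa$ and $\eta\le\eta_0$, with $\eta_0$ reduced if necessary. Let $\rho=\max_{\Sigma(B)}|g|$. Then $\mathcal A(k)\le C\rho^{(1-\eta/\eta_0)k}$.*

*Proof.* Put $\vartheta=\eta/\eta_0$ and $\rho_1=\rho^{1-\vartheta}$. On $\Sigma(B)$,
$$|g(w)|^t\le\rho_1^t\exp(-\vartheta t|w|^\kappa/K).$$
Since $\rho_1\ge1-2r$, we also have $\rho_1^{-2L}\le C$ and $3^{-t}\le\rho_1^t2^{-t}$. The proof of Lemma 4.1 therefore applies with the weight $\rho_1^{-k}$ and with $K/\vartheta$ in place of $K$. The resulting gain is at most $C\eta/\vartheta=C\eta_0$, and the proof of Theorem 4.1 finishes the argument. ∎

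We now turn to advection schemes with $p<\kappa$. For these, constants may depend on the scheme and on $q$.

Fix $j\ne0$ with $b_j\ne0$, and let $N\ge R+2$. In each PE choose the last point if $j>0$, and the first point if $j<0$. Number the grid so that the chosen points are the multiples of $n$. We delay only the links $(x,x+j)$ with $x\in n\mathbb Z$, and only by zero or one step. The convex hull of these modes corresponds to the forcing
$$f_x(k)=\mu_x(k)\,y_x(k),\qquad y_x=-b_j\delta^pu_{x+j},\qquad0\le\mu_x(k)\le1,\tag{13}$$
on $n\mathbb Z$, with $f=0$ elsewhere.

For $|z|>1$, define
$$\Phi(z,\xi)=\frac{(1-z^{-1})^p\beta(z)}{z-1-\beta(z)b(\xi)},\qquad H(z,\xi)=-\frac{b_j}{n}\sum_{\xi'}e^{ij\xi'}\Phi(z,\xi').\tag{14}$$
The sum runs over the $n$ aliases $\xi'\in\xi+(2\pi/n)\mathbb Z$, taken modulo $2\pi$.

Let $\xi\in(2\pi/M)\mathbb Z$. The forcing equal to $z^ke^{i\xi x}$ on $n\mathbb Z$, and zero elsewhere, is the average of the plane waves $z^ke^{i\xi'x}$. Hence (2) with $F=Bu+f$ has a solution proportional to $z^k$ for which $y=H(z,\xi)f$ on $n\mathbb Z$.

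The next lemma shows that two values of $H$ suffice to prove instability.

**Lemma 5.1.** *Let $h\in(2\pi/M)\mathbb Z$, $\gamma>0$ and $\omega\in\mathbb R\setminus\pi\mathbb Z$. Put $H_l=H(e^{\gamma+il\omega},lh)$ for $l=1,3$. Suppose that $1/H_1=\alpha+i\alpha'$ with real $\alpha,\alpha'$, and*
$$|1-\alpha H_3|>4|\alpha'H_3|,\qquad 9|\alpha'|\le\alpha\le1-9|\alpha'|.\tag{15}$$
*Then $\mathcal A(k)\ge e^{\gamma k}$ for all $k$.*

*Proof.* Set $f_3=-\alpha'/(1-\alpha H_3)$ and $y_3=H_3f_3=y'+iy''$, so that $|y_3|\le1/4$. Set $y_1=-y'-i$ and $f_1=y_1/H_1$. Define
$$\tilde f(\theta)=\operatorname{Re}(f_1e^{i\theta}+f_3e^{3i\theta}),\qquad \tilde y(\theta)=\operatorname{Re}(y_1e^{i\theta}+y_3e^{3i\theta}).$$
The identities $\cos\theta-\cos3\theta=2\sin\theta\sin2\theta$ and $\sin3\theta=(1+2\cos2\theta)\sin\theta$ give
$$\tilde y=V\sin\theta,\qquad V=1-2y'\sin2\theta-y''(1+2\cos2\theta)\ge\tfrac14,$$
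and
$$\tilde f-\alpha\tilde y=\alpha'\operatorname{Re}\big(iy_1e^{i\theta}-e^{3i\theta}\big)=\alpha'(2\sin2\theta+y')\sin\theta.$$
Therefore $\tilde f=\mu\tilde y$, where
$$\mu(\theta)=\alpha+\alpha'\,\frac{2\sin2\theta+y'}{V(\theta)}.$$
Since $|\mu-\alpha|\le9|\alpha'|$, we have $0\le\mu\le1$.

By superposition, the real forcing $e^{\gamma k}\tilde f(hx+\omega k)$ on $n\mathbb Z$ has a real solution with output $e^{\gamma k}\tilde y(hx+\omega k)$. This solution satisfies (13) with $\mu_x(k)=\mu(hx+\omega k)$. The sequence $e^{-\gamma k}X(k)$ is a trigonometric polynomial in $k$, and it is not identically zero because $\tilde y(\omega)\ne0$. It therefore does not tend to zero, and Lemma 3.1 applies. ∎

The third harmonic makes the forcing vanish exactly where the output does, which keeps their quotient bounded. To use the lemma, we need a formula for $H$ that is uniform in $n$.

The function $\lambda(\xi)=\log g(b(\xi))$ is analytic near zero, with $\lambda'(0)=iv$. For $z$ near $1$, let $\xi(z)=\lambda^{-1}(\log z)$.

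**Lemma 5.2.** *For $|z|>1$ close to $1$, uniformly in $n\ge1$ and real $\xi$,*
$$H(z,\xi)=-b_j(1-z^{-1})^p\left[\frac{i+O(z-1)}{2v}\,\cot\frac{n(\xi-\xi(z))}2+O(1)\right].\tag{16}$$

*Proof.* Put $\zeta=(z-1)/\beta(z)$. By (A1) and (A2), the only real zero of $b$ modulo $2\pi$ is a simple zero at the origin. Hence, in a fixed strip about the real axis, $e^{ij\xi}/(\zeta-b(\xi))$ has only the pole $\xi(z)$ modulo $2\pi$. Its residue is
$$-e^{ij\xi(z)}/b'(\xi(z))=(i+O(z-1))/v.$$
Subtract this residue times $\frac12\cot\frac12(\xi-\xi(z))$. The difference is periodic, holomorphic and uniformly bounded on the edges of the strip. By the maximum principle it is bounded inside. Now average over the aliases, using $\sum_{l=0}^{n-1}\cot(\theta+\pi l/n)=n\cot n\theta$. ∎

For the matching upper bound we use the condition
$$8Rrq^pJ\le1,\qquad J\triangleq\sup_{|z|>1}\frac1{2\pi}\int_{-\pi}^{\pi}|\Phi(z,\xi)|\,d\xi.\tag{17}$$
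It limits the feedback of a single PE boundary on itself, and it involves neither $n$ nor $N$. The following theorem is the main result.

**Theorem 5.1.** *Assume (A1)–(A3) with $\kappa\ge4$, and let $1\le p<\kappa$.*

*(a) There are $c>0$ and $N_0$ such that, for all $n\ge1$, $N\ge N_0$ and $k\ge0$,*
$$\mathcal A(k)\ge\exp\big(c\,k\,n^{-\kappa/(\kappa-p)}\big).$$
*Delays of zero or one step on one link per PE suffice.*

*(b) If (17) holds, then for all $n$, $N$ and $k$,*
$$\mathcal A(k)\le C(1+k)\exp\big(C\,k\,n^{-\kappa/(\kappa-p)}\big).$$

*Proof of (a).* Since $\kappa\ge4$, the $\xi^2$ term of $\operatorname{Re}\lambda$ vanishes. By (4), $\sum j^2b_j$ equals $v^2$ if $s=1$, and zero if $s\ge2$. In either case,
$$\Big|\sum j^2b_j\Big|<v=\sum jb_j\le\sum j^2|b_j|.$$
Thus the coefficients $b_j$ with $j\ne0$ take both signs. We choose $j$ so that $\chi\triangleq-\operatorname{sgn}(b_j)\,i^p$ equals $1$ for even $p$, and $i$ for odd $p$.

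For $h>0$, define
$$\gamma=c_*h^\kappa,\qquad t=\frac{n\gamma}{v},\qquad\varepsilon=\frac{n\gamma}{|b_j|(vh)^p}.$$
As $\varepsilon\to0$, both $h$ and $t$ tend to zero uniformly in $n$. All $o(1)$ terms below refer to this limit.

Let $\Omega=\operatorname{Im}\lambda$ on the real axis. Put $\omega=\Omega(h)+\varphi\gamma$, where $|\varphi|\le40$ is to be chosen, and $z_l=e^{\gamma+il\omega}$. Let $h_3=\Omega^{-1}(3\Omega(h))=3h(1+o(1))$. By (A3),
$$\log z_1-\lambda(h)=\gamma(2+i\varphi+o(1)),\qquad \log z_3-\lambda(h_3)=\gamma(1+3^\kappa+3i\varphi+o(1)).$$
Define a real number $D$ by $tD\equiv n(h_3-3h)\pmod{2\pi}$ and $|tD|\le\pi$. It does not depend on $\varphi$. Since $(\lambda^{-1})'=(1+o(1))/(iv)$,
$$n(h-\xi(z_1))=it\,(2+i\varphi+o(1)),$$
$$n(3h-\xi(z_3))\equiv it\,\big(1+3^\kappa+i(3\varphi+D)+o(1)\big)\pmod{2\pi}.$$
We have $\cot(w/2)=2/w+O(1)$ for $|w|\le4$, and $(1-z_l^{-1})^p=(ilvh)^p(1+o(1))$. Lemma 5.2 therefore gives, uniformly in $n$, $D$ and $\varphi$,
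$$\varepsilon H_1=\frac{\chi}{2+i\varphi}+o(1),\qquad \varepsilon H_3=\frac{3^p\chi}{1+3^\kappa+i(3\varphi+D)}+o(1).\tag{18}$$

Suppose first that $p$ is even, and take $\varphi=0$. Then $\alpha=\varepsilon(2+o(1))$ and $\alpha'=o(\varepsilon)$. Since $\kappa-p\ge2$, we have $|\varepsilon H_3|\le\frac19+o(1)$. Hence (15) holds for small $\varepsilon$.

Suppose next that $p$ is odd, and take $\varphi\in\{20,40\}$. Then $\alpha=\varepsilon(\varphi+o(1))$ and $\alpha'=-\varepsilon(2+o(1))$, so the second part of (15) holds for small $\varepsilon$. Also,
$$\varepsilon H_3=Q^{-1}+o(1),\qquad Q=3^{-p}\big(3\varphi+D-i(1+3^\kappa)\big),\qquad|Q|\ge3.$$
One of the two choices of $\varphi$ gives $|Q-\varphi|\ge8.5$. For $p=1$, this follows from $|\operatorname{Im}Q|>27$. For $p\ge3$, the two values of $\operatorname{Re}(Q-\varphi)$ differ by $20(1-3^{1-p})>17$. With that choice,
$$|1-\alpha H_3|-4|\alpha'H_3|=\frac{|Q-\varphi|-8}{|Q|}+o(1)\ge\frac{0.5}{48.5}+o(1).$$
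So (15) again holds for small $\varepsilon$.

Thus there is $\varepsilon_0>0$, independent of $n$, such that Lemma 5.1 applies to every positive $h\in(2\pi/M)\mathbb Z$ with $\varepsilon\le\varepsilon_0$. The value $\varepsilon_0$ corresponds to $h_0=c\,n^{-1/(\kappa-p)}\ge c/n$. For $N\ge N_0$, the interval $[h_0/2,h_0]$ contains a multiple $h$ of $2\pi/(nN)$. For this $h$ we have $\gamma\ge c\,n^{-\kappa/(\kappa-p)}$, which proves (a).

*Proof of (b).* For small $|\xi|$, the root $g=g(b(\xi))$ is simple and has modulus at most one. All other roots, and all roots for the remaining $\xi\in[-\pi,\pi]$, lie in a fixed smaller disc. Hence $\|W_0^k\|\le C$.

Let $|z|=e^\gamma$ with $0<\gamma\le1$. Away from $\xi=0$, the function $\Phi$ is bounded. Near $\xi=0$, the inequality $|z-1|\le|z-g|+C|\xi|$ gives
$$|\Phi|\le C+\frac{C|\xi|^p}{|z-g|}\le C+\frac{C|\xi|^p}{\gamma+\xi^\kappa}\le C\gamma^{p/\kappa-1}.$$
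The squared modulus of the denominator of $\Phi$ is a trigonometric polynomial in $\xi$ of degree at most $2R$. So $|\Phi(z,\cdot)|$ has at most $4R$ intervals of monotonicity on the circle, and its total variation is at most $C\gamma^{p/\kappa-1}$. Comparing a Riemann sum with its integral, we obtain
$$\frac1n\sum_{\xi'}|\Phi(z,\xi')|\le J+\frac Cn\gamma^{p/\kappa-1}.$$

Let $I$ be the set of endpoints of links. It consists of at most $2R$ residue classes modulo $n$. Write $u=u^0+u^1$, where $u^0$ is the synchronous solution from $X(0)$, and $u^1$ is the response to $f$ from the zero state. Let $\|\cdot\|_\gamma$ be the space-time $\ell^2$ norm with weight $e^{-\gamma l}$ at time $l$, taken over times before $k$.

Between any two residue classes, the map $f\mapsto\delta^pu^1$ is a convolution whose symbol is bounded by the last display. Parseval's identity gives
$$\|\delta^pu^1|_I\|_\gamma\le2R\big(J+Cn^{-1}\gamma^{p/\kappa-1}\big)\|f\|_\gamma.$$
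On the other hand, (5) and (6) give $\|f\|_\gamma\le rq^p\|\delta^pu|_I\|_\gamma$, where the stored starting levels are included on the right. By (17), the product of these two gains is at most $1/2$ when $\gamma\ge C_1n^{-\kappa/(\kappa-p)}$, for a suitable $C_1$. For such $\gamma$,
$$\|f\|_\gamma\le C\,\|\delta^pu^0|_I\|_\gamma\le C\gamma^{-1/2}\|X(0)\|.\tag{19}$$
By the Cauchy–Schwarz inequality,
$$\|X(k)\|\le C\|X(0)\|+C\sum_{l<k}\|f(l)\|\le C\gamma^{-1}e^{\gamma k}\|X(0)\|.$$
Take $\gamma=\max\{(1+k)^{-1},C_1n^{-\kappa/(\kappa-p)}\}$. If this exceeds one, then $n$ is bounded, and the trivial estimate $\mathcal A(k)\le C^k$ suffices. ∎

**Remark 5.1.** Part (a) holds however small $v$ is, so reducing the Courant number does not remove the instability. The assumption $\kappa\ge4$ is needed: the first-order upwind scheme has $\kappa=2$ and satisfies a maximum principle when $p=1$.

**Remark 5.2.** For even $p$, the instability also occurs with independent, identically distributed delays, as in [2]. By (18) and continuity, some $\varphi\in[-1,1]$ gives $\alpha'=0$, and then $\mu\equiv\alpha$. If each chosen link is delayed independently with probability $\alpha$, the expected state can grow at the rate in part (a).

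**Remark 5.3.** Part (a) also holds for central stencils with $s\equiv3\pmod4$ and small $v$. Here $b$ is purely imaginary, with simple zeros at $0$ and $\pi$ only, and $\kappa=s+1$. Condition (A2) fails at $\pi$, so (16) acquires a second cotangent, with a pole $\xi_\pi(z)$ near $\pi$.

To control it, write $\operatorname{Re}(lh-\xi_\pi(z_l))=\psi_l(h)+O(\gamma)$, where $\psi_l(h)=lh-\operatorname{Re}\xi_\pi(e^{il\Omega(h)})$. Since $b'(\pi)/b'(0)<0$, the derivative $\psi_l'$ lies between two positive constants. Exclude those $h\in[h_0/2,h_0]$ for which $n\psi_1$ or $n\psi_3$ is within $c_0\min(1,nh_0)$ of $2\pi\mathbb Z$. This removes $O(1+nh_0)$ intervals of total length $O(c_0h_0)$. For small fixed $c_0$ and $N\ge N_0$, a multiple of $2\pi/M$ remains. At that point the second cotangent is $O(1+1/(nh))=o(1/t)$, so (18) is unchanged.

## VI. Error Analysis

In this section, Euclidean norms are divided by $\sqrt M$. Let $U(k)$ be the sampled exact solution, with truncation error
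$$\tau(k)=U(k+1)-U(k)-\sum_l\beta_lBU(k-l).$$
Let $X^U$ be the state formed from $U$ and $F=BU$. The computation starts from $X^U(0)$.

**Proposition 6.1.** *Under the assumptions of Theorem 4.1, every delay sequence satisfies*
$$\|u(k)-U(k)\|\le Ck\,\big(\max\|\tau\|+rq^p\max\|\delta^pU\|\big),$$
*where the maxima run over the earlier levels, including the starting levels.*

*Proof.* The difference $X-X^U$ solves the forced switched system with zero initial state. Its forcing is $(W_{\sigma_k}-W_0)X^U(k)$, minus $\tau(k)$ in the first block. Apply (6), (8) and (12). ∎

For smooth solutions on a fixed time interval, asynchrony thus adds $O(\Delta t^{p-1})$ to the error bound. An advection scheme of order $m$ has $\kappa\ge m+1$, so it keeps its full order, even when $p=\kappa$.

Below the threshold, the outcome depends on how fast the number of PEs grows.

**Theorem 6.1.** *Consider a scheme of order $m\ge2$ satisfying (A1)–(A3) and (17), with $p<\kappa$. Fix $T>0$, let $M=nN\to\infty$, and put $k_T=\lfloor TM/v\rfloor$.*

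*(a) The amplification $\mathcal A(k_T)$ is bounded by a power of $M$ if and only if*
$$N=O\big(M^{p/\kappa}(\log M)^{1-p/\kappa}\big).$$

*(b) If $N=O(M^{p/\kappa})$, then for every smooth solution, uniformly over all delay sequences,*
$$\max_{k\le k_T}\|u(k)-U(k)\|=O\big(M^{-m}+M^{1-p}n^{-1/2}\big)\longrightarrow0.$$

*(c) If $N/M^{p/\kappa}\to\infty$, then $\mathcal A(k_T)\to\infty$.*

*Part (c) and the necessity in (a) do not require (17).*

*Proof.* Parts (a) and (c) follow from Theorem 5.1 and the identity
$$M\,n^{-\kappa/(\kappa-p)}=\big(N/M^{p/\kappa}\big)^{\kappa/(\kappa-p)}.$$

For (b), the same identity allows $\gamma=C/M$ in (19). The weights are then comparable to one up to time $k_T$. The first inequality in (19) and the Cauchy–Schwarz inequality give
$$\|u(k)-u^0(k)\|\le C\sum_{l<k}\|f(l)\|\le CM\max\|\delta^pu^0|_I\|.$$
Let $e=u^0-U$. Smoothness and $b(0)=0$ give $\|\tau\|=O(M^{-m-1})$ and $\|B\tau\|=O(M^{-m-2})$. The synchronous scheme is stable and commutes with $B$, so $\|e\|=O(M^{-m})$ and $\|Be\|=O(M^{-m-1})$. By (2), $\|\delta e\|$, and hence $\|\delta^pe\|$, is $O(M^{-m-1})$.

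Finally, $\|\delta^pU|_I\|=O(M^{-p}n^{-1/2})$, because $I$ contains a fraction $O(1/n)$ of the grid. These estimates prove the bound in (b). It tends to zero because $n\ge cM^{1-p/\kappa}$. ∎

## VII. Examples

We now verify the hypotheses for standard schemes. Write $g=g(b(\xi))$. For small $v$, factoring (3) gives
$$J\le C+C\sup_{|z|>1}\int_{-\pi}^{\pi}\frac{|1-g|}{|z-g|}\,d\xi,\tag{20}$$
with $C$ independent of $v$.

**1) Lax–Wendroff.** Here $s=1$ and
$$b(\xi)=iv\sin\xi-v^2(1-\cos\xi),\qquad 1-|g|^2=v^2(1-v^2)(1-\cos\xi)^2.$$
Thus $\kappa=4$, $r=v+v^2$ and $K=O(v^2)$. Theorem 4.1 applies for $p\ge4$ and small $v$.

With $\vartheta=\operatorname{Im}z/v$, we have
$$|1-g|\le Cv|\xi|,\qquad |z-g|\ge\max\{cv^2\xi^4,\;v|\sin\xi-\vartheta|\}.$$
Weighted geometric means bound the integrand in (20) by $Cv^{-1/4}|\sin\xi-\vartheta|^{-3/4}$ for $|\xi|\le1$, and by $Cv^{-2/3}|\sin\xi-\vartheta|^{-1/3}$ elsewhere. Both are integrable on their ranges, uniformly in $\vartheta$. Hence $rJ=O(v^{1/3})$, and (17) holds for small $v$. For $p=1,2,3$, Theorem 6.1 gives the critical exponents $1/4$, $1/2$ and $3/4$.

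The most delayed mode can miss this instability. Take $p=3$, $q=2$ and $n=1$. With every link delayed, the characteristic equation is
$$z-1=b(\xi)-\big(b(\xi)+v^2\big)(1-z^{-1})^3.$$
For small $v$, one root $z(\xi)$ is near one and the others are near zero. The function $\log(z/g)$ is analytic and $O(v^4)$ on a fixed complex neighborhood of $[-\pi,\pi]$, and it vanishes to third order at zero. Its real part on the real axis is even, and hence is $O(v^4\xi^4)$. Since $\log|g|\le-cv^2\xi^4$, we obtain $|z|\le1$.

The synchronous mode and the most delayed mode are therefore both power bounded, uniformly in $M$. Nevertheless, the switched system grows exponentially for every $N\ge N_0$.

**2) Upwind-biased stencils.** Let $s\ge3$ be odd and $b=v\,b_\circ$. Assume that the fixed symbol $b_\circ$ satisfies $b_\circ(\xi)=i\xi+O(\xi^{s+1})$ and $\operatorname{Re}b_\circ\le-c|\xi|^{s+1}$ on $[-\pi,\pi]$. For $s=3$, an example is
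$$b_\circ=\tfrac16\big(-e^{2i\xi}+6e^{i\xi}-3-2e^{-i\xi}\big),\qquad\operatorname{Re}b_\circ=-\tfrac13(1-\cos\xi)^2.$$
By (4), $1-|g|$ is comparable to $v|\xi|^{s+1}$ for small $v$. Thus $\kappa=s+1$ and $K=O(v^s)$.

Away from zero, the integrand in (20) is bounded. Near zero, $\operatorname{Im}g$ has derivative at least $v/2$. So $|z-g|\ge cv\max\{|\xi|^\kappa,|\xi-\xi_z|\}$ for some real $\xi_z$, and the integrand is at most $C|\xi-\xi_z|^{1/\kappa-1}$. Hence $J=O(1)$, and Theorem 6.1 applies for $p\le s$ and small $v$.

For $p\ge s+1$ and strided levels, $\eta=O(vq+(vq)^p)$. Theorem 4.1 then requires only $v\le c/q$. For fixed $n$ this order in $q$ is optimal. When every delay equals $q-1$, information travels at most $(n+R)(1+k/q)$ points in $k$ steps, so convergence requires $v\le(n+R)/q$.

**3) Central stencils.** Take second- or fourth-order central differences with $s=3$ and small $v$. Corollary 4.1 bounds the amplification by a constant for $p\ge5$, and by $C\sqrt{1+k}$ for $p=4$. Remark 5.3 gives exponential growth for $p\le3$ and $N\ge N_0$. By the same remark, the requirement $p\ge s+1$ in Corollary 4.1 cannot be lowered for any admissible $s$.

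## VIII. Conclusions

This paper identified the order of dissipation as the threshold for extrapolation in asynchronous advection schemes. At or above the threshold, a time-step restriction independent of the number of PEs controls all delay sequences, and this part of the theory covers general semibounded discretizations. Below it, dissipative schemes of order at least two are exponentially unstable on sufficiently many PEs. Under the small-gain condition, they tolerate $M^{p/\kappa}$ PEs, up to the stated logarithmic factor.

The upper bounds allow any correlation between delays. The lower bound delays a single link, which is a whole message for three-point stencils or for one point per PE. It does not cover a wider halo that must be delayed as a unit, and for odd $p$ it concerns worst-case delays only. We have not determined whether the square-root factor at $p=\kappa$ is needed. Extrapolation of numerical fluxes, as in [5], [6], and nonlinear equations require separate analysis.

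## References

[1] D. A. Donzis and K. Aditya, "Asynchronous finite-difference schemes for partial differential equations," *J. Comput. Phys.*, vol. 274, pp. 370–392, 2014.

[2] K. Lee, R. Bhattacharya, and V. Gupta, "A switched dynamical system framework for analysis of massively parallel asynchronous numerical algorithms," arXiv:1503.03952, 2015.

[3] K. Aditya and D. A. Donzis, "High-order asynchrony-tolerant finite difference schemes for partial differential equations," *J. Comput. Phys.*, vol. 350, 2017; arXiv:1702.00496.

[4] K. Kumari and D. A. Donzis, "Direct numerical simulations of turbulent flows using high-order asynchrony-tolerant schemes: accuracy and performance," *J. Comput. Phys.*, vol. 419, 2020; arXiv:2003.10561.

[5] S. K. Goswami and K. Aditya, "An asynchronous discontinuous Galerkin method for massively parallel PDE solvers," *Comput. Methods Appl. Mech. Engrg.*, 2024.

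[6] S. K. Goswami, D. Vidyesh, and K. Aditya, "Scalability of the asynchronous discontinuous Galerkin method for compressible flow simulations," arXiv:2603.28710, 2026.

[7] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[8] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[9] H.-O. Kreiss, "On difference approximations of the dissipative type for hyperbolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, pp. 335–353, 1964.

[10] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, pp. 1429–1434, 2004.

[11] O. Nevanlinna, *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.

[12] E. Tadmor, "On the stability of Runge–Kutta methods for arbitrarily large systems of ODEs," *Comm. Pure Appl. Math.*, vol. 78, 2025.

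[13] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 649–655, 2017.

[14] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed. Springer, 1993, Ch. III.

[15] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[16] M. L. Ghrist, B. Fornberg, and J. A. Reeger, "Stability ordinates of Adams predictor-corrector methods," *BIT Numer. Math.*, vol. 55, pp. 733–750, 2015.
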